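# Offline Multi-Objective Bandits with Imperfect Features: A Fourth-Root Law in the Number of Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Each record of a multi-objective log reports all $m$ rewards, so one may hope that extra objectives need no extra data. We show that this depends on how well the reward model fits. We study the Tchebycheff sub-optimality of Cheng et al. (2026) when every objective is uniformly within $\varepsilon$ of a linear function of $d$ shared features, and the log covers an optimal decision for every preference with coefficient $\kappa\ge2$. We assume finitely many arms (at least three), i.i.d. contexts, bounded means and parameters, jointly subgaussian noise, and known $\varepsilon$ and $\kappa$. The logging policy may be adaptive. After multiplication by $m$, which undoes the normalization of the preference weights, the minimax sub-optimality from $n$ records is

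$$\min\Big\{1,\ \varepsilon+\sqrt{\kappa d/n}+\min\big\{\varepsilon\sqrt d,\ (\kappa md\varepsilon^2/n)^{1/4}\big\}\Big\}$$

up to logarithmic factors. Objectives are therefore nearly free under an exact model, while an inexact model produces an $n^{-1/4}$ regime whose sample cost is linear in $m$. Ridge regression with a norm-based pessimistic bonus can stall at order $\min\{1,\varepsilon\sqrt{\min(m,d)}\}$ even with unlimited data. Our upper bound is statistical: the algorithm takes exponential time.

## 1 Introduction

Logged decisions are often judged on several criteria whose relative importance is fixed only at deployment. Cheng et al. (2026) formalized this problem as the offline multi-objective bandit. Their algorithm, OffMOB, fits one reward model per objective, subtracts an uncertainty bonus, and minimizes a Tchebycheff loss. For rewards that are exactly linear in neural tangent features, they state a bound of order $m\kappa\sqrt{\tilde d/n}$ up to logarithms, where $\tilde d$ is an effective dimension.

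Two points in that work deserve a closer look. The bound grows with $m$, although every record reveals every objective. Also, in the experiments, pessimistic and greedy rules built on the same fixed features perform almost identically, which the authors attribute to misspecification.

These points turn out to be connected. The Tchebycheff loss takes the worst objective *inside each context*. Least squares controls each objective's average error, but it can concentrate that error on a $1/m$ fraction of the contexts. If different objectives fail on different fractions, every context is affected. We therefore ask two questions. (i) The price of objectives: *How much more data do $m$ objectives need than one, when their shared features are only approximately right?* (ii) The role of pessimism: *Can a bonus repair the damage, and if not, what can?*

Our contributions, under the assumptions listed in the abstract, are as follows.

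- We determine the minimax rate in $n,d,m,\kappa$ and $\varepsilon$ up to logarithms (Theorem 2). With the $n=\kappa d/\varepsilon^2$ records that bring one objective to error $\varepsilon$, the normalized error for $m$ objectives is $\varepsilon\min\{m^{1/4},\sqrt d\}$, capped at one.
- We give an exponential-time algorithm that attains this rate (Theorem 1). Its guarantee depends on an effective dimension, and it needs neither propensities nor the ideal point.
- We show that the bias caused by adaptive logging is shared among the objectives. On a given sample of contexts, a number of corrections equal to the effective dimension repairs all $m$ ridge fits together (Lemmas 2 and 3).
- We show that no norm-based bonus makes per-objective ridge regression optimal (Proposition 1).

## 2 Problem Setting

### 2.1 Offline Multi-Objective Contextual Bandits

There are $K$ arms and $m$ objectives. A context–arm pair $u=(x,a)$ has mean reward $h(u)\in[-1,1]^m$. The log is $\mathcal D_n=\{(x_t,a_t,r_t)\}_{t\le n}$, where $n=4N$ and $N\ge2$.

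- The context $x_t\sim\rho$ is independent of $\mathcal D_{t-1}$.
- The arm $a_t$ is drawn from $\mu_t(\cdot|x_t)$. The unknown policy $\mu_t$ may depend on $\mathcal D_{t-1}$.
- With $u_t=(x_t,a_t)$, the reward is $r_t=h(u_t)+\xi_t$, where $\mathbb E[e^{\langle v,\xi_t\rangle}\mid\mathcal D_{t-1},u_t]\le e^{|v|^2/2}$ for all $v\in\mathbb R^m$.

Here $|\cdot|$ is the Euclidean norm. The noise condition holds for independent 1-subgaussian coordinates. It is stronger than the coordinatewise condition of Cheng et al.

### 2.2 Performance Evaluation via Tchebycheff Scalarization

Let $\mathcal P$ be either the set of point masses on $[K]$ or the set of all distributions on $[K]$. Our results hold for both choices. The ideal point is $z_i^*(x)=\max_a h_i(x,a)$. Under a preference $\lambda$ in the simplex, a decision $p\in\mathcal P$ has loss

$$l(p|x,\lambda)=\max_i\lambda_i\Big(z_i^*(x)-\sum_a p(a)h_i(x,a)\Big).$$

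**Definition 1 (Sub-optimality; Cheng et al. 2026).** For a policy $\pi(x,\lambda)\in\mathcal P$, with $x\sim\rho$ and $\lambda$ uniform on the simplex,

$$\mathrm{SubOpt}(\pi)=\mathbb E_{x,\lambda}\Big[l(\pi(x,\lambda)|x,\lambda)-\min_{p\in\mathcal P}l(p|x,\lambda)\Big].$$

For a policy drawn at random from a list, we average this quantity over the list.

Because the weights sum to one, losses have scale $1/m$. Indeed $\mathbb E\lambda_i=1/m$, and every policy has $\mathrm{SubOpt}\le2\omega$, where

$$\omega=\mathbb E\|\lambda\|_\infty=\frac1m\sum_{i\le m}\frac1i\le\frac{1+\log m}{m}.$$

We therefore compare different values of $m$ through the *normalized error* $m\cdot\mathrm{SubOpt}$.

### 2.3 Reward Function Approximation

The learner has features $\phi(u)\in\mathbb R^d$ with $|\phi(u)|\le1$, such as rescaled neural tangent features. Write $\phi_t=\phi(u_t)$.

**Assumption 1 (Approximate linearity).** For known $B>0$ and $\varepsilon\in[0,1]$, there are $\theta_1,\dots,\theta_m$ with $|\theta_i|\le B$ such that $|h_i(u)-\langle\theta_i,\phi(u)\rangle|\le\varepsilon$ for all $i$ and $u$.

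**Definition 2 (Effective dimension).**

$$\Gamma=\max\Big\{1,\ \log\det\Big(I+B^2\sum_{t\le N}\sum_{a\le K}\phi(x_t,a)\phi(x_t,a)^\top\Big)\Big\}.$$

This quantity is observable. Up to a logarithm, it is the $\tilde d$ of Cheng et al. computed for the kernel of $\phi$.

## 3 Learning Algorithm

The algorithm splits the log into four consecutive blocks of length $N$. It takes a confidence level $\delta\in(0,1)$ and a tolerance $\sigma\ge0$. The tolerance may depend on $\Gamma$, and must be positive if $\varepsilon>0$. Set $\chi=m\varepsilon^2/\sigma^2$ if $\sigma<\varepsilon\sqrt{2\Gamma}$, and $\chi=0$ otherwise. Let

$$\iota=\log\frac{2mnK}{\delta},\quad J=\lceil\log_2N\rceil,\quad\beta=62J\iota,\quad R=\lfloor J\Gamma(1+2\chi)\rfloor,\quad L=5R\iota .$$

### 3.1 Pilot Reward Estimation

For each $j\in[J]$, put $\tau_j=2^{-j}$ and start from $V_j=B^{-2}I$ and $S_j=\emptyset$. Scan block 1 in order. Whenever $\phi_t^\top V_j^{-1}\phi_t>\tau_j$, add $t$ to $S_j$ and add $\phi_t\phi_t^\top$ to $V_j$. From now on, $V_j$ denotes the final matrix.

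The *level* $j(u)$ is the largest $j$ with $\phi(u)^\top V_j^{-1}\phi(u)\le\tau_j$, or $0$ if there is none. Put $\tau(u)=2^{-j(u)}$. For pairs $u,u'$ of the same level $j\ge1$, define

$$f(u)=\sum_{t\in S_j}r_t\,\phi_t^\top V_j^{-1}\phi(u),\qquad k(u,u')=\phi(u)^\top V_j^{-1}\phi(u')/\tau_j .$$

Set $f=0$ and $k=0$ at level $0$, and set $k=0$ across different levels. The confidence width is

$$b(u)=\varepsilon+\sigma+(\beta+1)\sqrt{\tau(u)} .$$

### 3.2 Repairing and Screening

The pilot $f$ need not lie within $b$ of $h$, but a few corrections bring it there on most contexts. The *dictionary* consists of the $NK$ pairs $(x_t,a)$ with $t$ in block 2. A *correction* is a function $u\mapsto c\,k(u,u')e_i$, where $u'$ is in the dictionary, $e_i$ is a coordinate vector of $\mathbb R^m$, and $c\in\{\pm\sigma,\pm\beta\sqrt{\tau(u')}\}$. The candidate class $\mathcal G$ contains every function obtained by adding at most $R$ corrections to $f$ and clipping to $[-1,1]^m$.

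Candidates are compared only where they clearly disagree. Given $g,g'\in\mathcal G$ and $u$, let $i$ be the first coordinate maximizing $|g_i(u)-g_i'(u)|$, and put

$$w_{g,g'}(u)=\operatorname{sign}\big(g_i(u)-g'_i(u)\big)\,\big(|g_i(u)-g'_i(u)|-2b(u)\big)_+\,e_i .$$

With $w_t=w_{g,g'}(u_t)$, the evidence against $g$ is

$$T(g,g')=\sum_{t\in\text{block }3}\Big(\langle w_t,g(u_t)-r_t\rangle-b(u_t)|w_t|-\tfrac12|w_t|^2\Big).$$

### 3.3 Pessimistic Policy Construction

Each candidate has a coordinatewise lower model $g^-=\max\{g-b,-1\}$ and an ideal point $z_i^g(x)=\max_a g_i^-(x,a)$. Let

$$\mathrm{exc}(g,g')=\mathbb E_x\max_i\big(z_i^g(x)-z_i^{g'}(x)\big)_+ ,$$

and let $\widehat{\mathrm{exc}}$ be the corresponding average over block 3. The algorithm picks a cautious ideal point. It then plays against an adversary who shifts weight toward the least favorable surviving models.

**Algorithm 1: Repair and Screen**

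1. Build $f$, $b$ and $\mathcal G$ from blocks 1 and 2.
2. Keep $\widehat{\mathcal G}=\{g\in\mathcal G:\max_{g'\in\mathcal G}T(g,g')\le13L\}$. If this set is empty, return any policy.
3. Choose $\hat g\in\arg\min_{g\in\widehat{\mathcal G}}\max_{g'\in\widehat{\mathcal G}}\widehat{\mathrm{exc}}(g,g')$ and put $\hat z=z^{\hat g}$. Define
$$l_g(p|x,\lambda)=\max_i\lambda_i\Big(\hat z_i(x)-\sum_a p(a)g_i^-(x,a)\Big).$$
4. Start with the uniform distribution $q_{3N+1}$ on $\widehat{\mathcal G}$. For each $t$ in block 4, set
$$\pi_t(x,\lambda)\in\arg\min_{p\in\mathcal P}\mathbb E_{g\sim q_t}l_g(p|x,\lambda),\qquad c_t(g,x)=\omega^{-1}\mathbb E_\lambda\, l_g(\pi_t(x,\lambda)|x,\lambda),$$
$$q_{t+1}(g)\propto q_t(g)\exp\big(\sqrt{L/N}\,c_t(g,x_t)\big).$$
5. Return $\hat\pi$, a uniform draw from $\pi_{3N+1},\dots,\pi_{4N}$.

## 4 Generalization Analysis

We use the coverage condition of Cheng et al., required to hold almost surely. All selections are taken to be measurable.

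**Assumption 2 (MO-eSPC).** There are minimizers $\pi^*(\cdot|x,\lambda)\in\mathcal P$ of $l(\cdot|x,\lambda)$ such that, almost surely, $\pi^*(a|x,\lambda)\le\kappa\mu_t(a|x)$ for $\rho$-almost every $x$ and all $t,a,\lambda$.

**Theorem 1 (Upper bound).** *In the setting of Section 2, under Assumptions 1 and 2, Algorithm 1 satisfies with probability at least $1-\delta$*

$$\mathrm{SubOpt}(\hat\pi)\le C\omega\Big(\varepsilon+\sigma+\iota^{5/2}\sqrt{\kappa\Gamma/n}+\iota\sqrt{\kappa\Gamma\chi/n}\Big),\tag{1}$$

*where $C$ is an absolute constant. If $\kappa$ is known, the choice $\sigma=\min\{\varepsilon\sqrt{2\Gamma},(\kappa m\Gamma\varepsilon^2\iota^2/n)^{1/4}\}$ gives, for another absolute constant $C$,*

$$\mathrm{SubOpt}(\hat\pi)\le C\omega\Big(\varepsilon+\iota^{5/2}\sqrt{\frac{\kappa\Gamma}{n}}+\min\Big\{\varepsilon\sqrt\Gamma,\Big(\frac{\kappa m\Gamma\varepsilon^2\iota^2}{n}\Big)^{1/4}\Big\}\Big).\tag{2}$$

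The proof is in Appendix A. The fourth root comes from a balance. Repairing all objectives to tolerance $\sigma$ takes about $m\Gamma\varepsilon^2/\sigma^2$ corrections. Identifying them costs error about $\sqrt{\kappa m\Gamma\varepsilon^2/(n\sigma^2)}$, which equals $\sigma$ at the stated value.

At $\varepsilon=0$, the bound is $\tilde O(m^{-1}\sqrt{\kappa\Gamma/n})$. Up to logarithms, this is smaller than the bound stated by Cheng et al. by a factor $m^2\sqrt\kappa$. The comparison concerns rates only, since their algorithm trains networks by gradient steps and ours enumerates candidates over fixed features.

For $\varepsilon>0$, known techniques suggest two benchmarks for the normalized error. Robust regression applied to each objective (Amortila, Cao, and Krishnamurthy 2024) suggests $\varepsilon+\sqrt{\kappa md/n}$. Least squares with enlarged confidence widths (Lattimore, Szepesvári, and Weisz 2020) suggests $\varepsilon\sqrt d+\sqrt{\kappa d/n}$. Bound (2) can beat both by a polynomial factor. For $m=d$, constant $\kappa$, $\varepsilon=d^{-3/4}$ and $n=d^{5/2}$, both benchmarks have order $d^{-1/4}$, while (2) gives $\tilde O(d^{-1/2})$.

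## 5 Lower Bounds

Let $\mathfrak M$ be the infimum over learners of the largest value of $m\,\mathbb E\,\mathrm{SubOpt}(\hat\pi)$. The largest value is taken over all instances of Section 2 that have parameters $(n,d,m,K,\kappa,\varepsilon)$ and satisfy Assumptions 1 and 2 with $B=\sqrt d$. Put

$$\Phi=\min\Big\{1,\ \varepsilon+\sqrt{\kappa d/n}+\min\big\{\varepsilon\sqrt d,\ (\kappa md\varepsilon^2/n)^{1/4}\big\}\Big\}.$$

**Theorem 2 (Minimax rate).** *There are absolute constants $c,C>0$ such that, for $K\ge3$ and $\kappa\ge2$,*

$$\frac{c\,\Phi}{\sqrt{\log(2md)}}\ \le\ \mathfrak M\ \le\ C\,\Phi\log^4(mnK).$$

*The lower bound holds for i.i.d. logs with Gaussian noise, even if the learner is told $\rho$, the logging policy and $z^*$.*

The proof is in Appendix B. Ignoring logarithms, the number of records needed for a small normalized error $\Delta$ is as follows.

| Target error | Records needed in the worst case |
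|---|---|
| $\Delta\gg\varepsilon\sqrt{\min(m,d)}$ | $\kappa d/\Delta^2$ |
| $\varepsilon\ll\Delta\ll\varepsilon\sqrt{\min(m,d)}$ | $\kappa md\varepsilon^2/\Delta^4$ |
| $\Delta\ll\varepsilon$ | No finite number suffices |

The usual pessimistic rule cannot guarantee the accuracies in the middle row. Let $\hat\theta_i$ be ridge estimates with a fixed regularizer. A *ridge–bonus rule* selects an arm minimizing

$$\max_i\lambda_i\big(z_i(x)-\langle\hat\theta_i,\phi(x,a)\rangle+\mathrm{bonus}_i(\phi(x,a))\big).$$

The reference point $z$ and the finite bonuses may depend arbitrarily on the data, provided that $\mathrm{bonus}_i(\phi)=\mathrm{bonus}_i(-\phi)$. This includes the fixed-feature versions of OffMOB, with any confidence multiplier and with a full or diagonal covariance matrix.

**Proposition 1.** *For all $m,d\ge1$ and $\varepsilon\in(0,1]$, there is an instance with $K=\kappa=2$, $B=1$ and an i.i.d. log on which every ridge–bonus rule satisfies, almost surely for all large $n$,*

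$$m\cdot\mathrm{SubOpt}\ge\tfrac1{12}\min\big\{1,\varepsilon\sqrt{\min(m,d)}\big\}.$$

On this instance, pessimistic and greedy rules make the same mistakes, in line with the experiments of Cheng et al. The normalized bound (2) for the same instance tends to $O(\varepsilon\log(2m))$.

## 6 Related Work

**Offline Multi-Objective Learning.** The problem, metric and coverage condition come from Cheng et al. (2026). Alizadeh et al. (2024) apply pessimism to hypervolume maximization using known propensities. Qiu et al. (2024) analyze Tchebycheff scalarization when exploration is allowed. To our knowledge, the joint dependence on misspecification and the number of objectives has not been determined before.

**Misspecification.** Du et al. (2020) and Lattimore, Szepesvári, and Weisz (2020) use nearly orthogonal features to show that error of order $\varepsilon\sqrt d$ is hard to avoid when there are many arms. Our lower bound borrows this device and finds the same barrier with three arms and many objectives. Amortila, Cao, and Krishnamurthy (2024) show that least squares can concentrate its error, and remove the resulting amplification by disagreement-based regression. Our screening step is a vector-valued variant of their method. The gain over their bound comes from applying it to a much smaller, data-dependent class. Plassier, Portier, and Segers (2020) study least squares with many responses, but take the maximum over responses outside the expectation over inputs.

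**Adaptive Data and Proof Tools.** Under adaptive sampling, standard confidence widths grow by the square root of the dimension (Abbasi-Yadkori, Pál, and Szepesvári 2011). Fixed-design widths can indeed fail there (Lattimore 2023; Chandak et al. 2026). Lemma 2 limits this effect jointly over objectives, by chaining over spectral sparsifiers in the style of Spielman and Srivastava (2011). Our levels resemble those of Auer (2002). The correction count follows the perceptron argument (Novikoff 1962), and its generalization uses sample compression (Littlestone and Warmuth 1986). Planning against a set of surviving models follows Xie et al. (2021).

## 7 Conclusion and Discussion

In the setting studied here, the number of objectives has a polynomial cost only through the misspecification level, and that cost follows a fourth-root law. Adaptive logging changes the minimax rate by at most logarithmic factors.

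Algorithm 1 enumerates up to $(mnK+1)^R$ candidates, and we do not know whether the $n^{-1/4}$ regime is attainable in polynomial time. We also leave open adaptation to unknown $\varepsilon$ and $\kappa$, and adaptive logs whose noise is only coordinatewise subgaussian.

## Appendix A: Proof of Theorem 1

### A.1 Preliminaries

We use two standard consequences of Markov's inequality for exponential supermartingales. If $X_t\in[0,c]$ is adapted with conditional mean $\bar X_t$, then each of

$$\sum X_t\le2\sum\bar X_t+cy,\qquad\sum\bar X_t\le2\sum X_t+2cy\tag{3}$$

fails with probability at most $e^{-y}$. If $v_t$ is determined by $(\mathcal D_{t-1},u_t)$ and $\alpha>0$, then the same is true of

$$\sum\langle v_t,\xi_t\rangle\le\frac\alpha2\sum|v_t|^2+\frac y\alpha.\tag{4}$$

Inequality (4) remains valid conditionally on all $n$ contexts, because $(x_{t+1},\dots,x_n)$ is independent of $\mathcal D_t$.

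Put $\nu(a|x)=\sup_\lambda\pi^*(a|x,\lambda)$ and $\nu[F]=\mathbb E_x\sum_a\nu(a|x)F(x,a)$. For any $F\ge0$ determined by $\mathcal D_{t-1}$, Assumption 2 gives

$$\nu[F]\le\kappa\,\mathbb E[F(u_t)\mid\mathcal D_{t-1}].\tag{5}$$

Note that $\kappa\ge1$, $\iota\ge2$ and $J\le2\iota$. A correction is described by a round, an arm, an objective and one of four coefficients, which gives $4mNK=mnK$ options. Hence there are at most $(mnK+1)^R\le e^{2R\iota}$ descriptions of candidates, and

$$|\mathcal G|^2e^{-L}\le e^{-\iota}.\tag{6}$$

Define

$$\mathcal E=\varepsilon+\sigma+\beta\sqrt{\kappa\iota\Gamma/N}+\sqrt{\kappa L/N}.$$

Since $\beta=O(\iota^2)$ and $L=O(\iota^2\Gamma(1+\chi))$, it suffices to prove $\mathrm{SubOpt}(\hat\pi)=O(\omega\mathcal E)$. This is trivial if $L>N$. As $L$ is determined by block 1, we assume $L\le N$ from Lemma 3 onward.

Each lemma below is stated on the events of the preceding ones. The failure probabilities sum to at most $(2J+8)e^{-\iota}\le\delta$.

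### A.2 Optimal Decisions Have Small Widths

**Lemma 1.** *We always have $\tau_j|S_j|\le2\Gamma$. Except with probability $Je^{-\iota}$, we have $\nu[\tau]=O(\kappa\iota\Gamma/N)$.*

*Proof.* Each insertion multiplies $\det V_j$ by more than $1+\tau_j\ge e^{\tau_j/2}$, and $\log\det(B^2V_j)\le\Gamma$. This proves the first claim.

Let $O_j=\{u:\phi(u)^\top V_j^{-1}\phi(u)>\tau_j\}$. The matrix only grows during the scan, so $O_j$ is contained in the set of pairs that would be inserted at round $t$. By (5), $\nu[\mathbf 1_{O_j}]\le\kappa\Pr(t\in S_j\mid\mathcal D_{t-1})$ for every $t\le N$. Summing over $t$ and using (3) gives

$$\nu[\mathbf 1_{O_j}]\le2\kappa(|S_j|+\iota)/N .$$

If $j(u)<J$, then $u\in O_{j(u)+1}$. Hence $\tau\le1/N+\sum_j2\tau_j\mathbf 1_{O_j}$. Since $\nu[1]\le\kappa$, we get $\nu[\tau]\le\kappa(1+8J\Gamma+4\iota)/N$. ∎

### A.3 Adaptive Bias Is Shared among Objectives

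Fix $j\in[J]$. Write $V=V_j$, $S=S_j$ and $Y=\sum_{t\in S}\phi_t\xi_t^\top$. An *atom* is a $d\times m$ matrix $\pm\tau_j^{-1/2}\phi(u)e_i^\top$ with $u$ in the dictionary. Matrices carry the Frobenius inner product.

**Lemma 2.** *For each $j$, except with probability $e^{-\iota}$, every sum $W$ of $r\ge1$ atoms satisfies*

$$\langle W,V^{-1}Y\rangle\le\frac\beta2\langle W,V^{-1}W\rangle+\frac\beta4(r+\Gamma).$$

The last term contains $\Gamma$, where treating each objective separately would give $m\Gamma$.

*Proof.* Condition on all contexts. This fixes $\Gamma$ and the atoms, but $V$ may still depend on the noise.

*Step 1: approximations of $V$ with short descriptions.* For $s\in[J]$, let $\mathcal V_s$ consist of the matrices obtained by adding to $B^{-2}I$ at most $10\cdot4^s\iota\Gamma$ terms of the form $p^{-1}\phi(x_t,a)\phi(x_t,a)^\top$, where $t\le N$, $a\le K$ and $p\in\{1/N,2/N,\dots,1\}$. This family is fixed by the contexts, and

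$$\log|\mathcal V_s|\le10\cdot4^s\iota\Gamma\log(N^2K+1)\le20\cdot4^s\iota^2\Gamma .$$

We claim that every possible $V$ has some $\tilde V_s\in\mathcal V_s$ with

$$\|V^{-1/2}\tilde V_sV^{-1/2}-I\|_{\rm op}\le2^{-s}.\tag{7}$$

For $t\in S$ put $v_t=V^{-1/2}\phi_t$. Then $\sum v_tv_t^\top\preceq I$. The inequality $y/(1+y)\le\log(1+y)$, applied to eigenvalues, gives $\sum|v_t|^2\le\Gamma$. Let $p_t$ be $\min\{1,4^{s+1}\iota|v_t|^2\}$ rounded up to a multiple of $1/N$. Keep each $t\in S$ independently with probability $p_t$, and give it weight $1/p_t$.

The expected number of kept terms is at most $5\cdot4^s\iota\Gamma$. The size limit therefore holds with probability at least $1/2$.

The matrix in (7) is a sum of independent centered matrices $X_t=(\mathbf 1\{t\text{ kept}\}/p_t-1)v_tv_t^\top$, acting on a space of dimension at most $N$. With $\varrho=4^{-s-1}/\iota$, they satisfy $\|X_t\|_{\rm op}\le\varrho$ and $\|\sum\mathbb EX_t^2\|_{\rm op}\le\varrho$. Under these conditions, the matrix Bernstein inequality (Tropp 2012) states that

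$$\Pr\Big(\big\|\textstyle\sum X_t\big\|_{\rm op}\ge y\Big)\le2N\exp\Big(-\frac{y^2/2}{\varrho+\varrho y/3}\Big).$$

At $y=2^{-s}$, this is at most $2Ne^{-\iota}\le1/4$, which proves the claim. For $s=J$ we take $\tilde V_J=V$, which is allowed because $|S|\le N\le4^J$.

*Step 2: chaining.* Set $\tilde V_0^{-1}=0$, and regard $\mathcal V_0$ as a singleton whose inverse is zero. Put $U_s=(\tilde V_s^{-1}-\tilde V_{s-1}^{-1})W$, so that $\sum_{s=1}^JU_s=V^{-1}W$. By (7), $\|V^{1/2}\tilde V_s^{-1}V^{1/2}-I\|_{\rm op}\le2^{1-s}$, and this also holds for $s=0$. Therefore

$$\sum_{t\in S}|U_s^\top\phi_t|^2\le\|V^{1/2}U_s\|_F^2\le36\cdot4^{-s}\langle W,V^{-1}W\rangle.\tag{8}$$

For given $s$ and $r$, the matrix $U_s$ belongs to a fixed family of size at most $\exp(25\cdot4^s\iota^2\Gamma+r\iota)$. For each member $U$, apply (4) to the vectors $\mathbf 1\{t\in S\}U^\top\phi_t$, which are determined by $(\mathcal D_{t-1},u_t)$. Use

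$$\alpha=\frac{4^s\beta}{36J},\qquad y=26\cdot4^s\iota^2(r+\Gamma).$$

The union bound over the family is at most $2^{-s-r}e^{-\iota}$. Summed over $s$ and $r$, it is at most $e^{-\iota}$. Outside this event, (8) gives

$$\langle U_s,Y\rangle\le\frac{\beta}{2J}\langle W,V^{-1}W\rangle+\frac{936J\iota^2}{\beta}(r+\Gamma).$$

Sum over $s$ and use $936J^2\iota^2\le\beta^2/4$. ∎

### A.4 A Few Corrections Suffice

Call a context $x$ *good* for $g$ if $\|g(x,a)-h(x,a)\|_\infty\le b(x,a)$ for all $a$, and *bad* otherwise.

**Lemma 3.** *Except with probability $e^{-\iota}$, there is a $g^\circ\in\mathcal G$, determined by the instance and blocks 1 and 2, whose bad contexts have $\rho$-probability at most $L/N$.*

*Proof.* Fix $j\ge1$ and keep the notation of Section A.3. Let $\zeta_t\in\mathbb R^m$ have coordinates $h_i(u_t)-\langle\theta_i,\phi_t\rangle$, and put $M=\sum_{t\in S}\phi_t\zeta_t^\top$. For $u$ of level $j$ and $\phi=\phi(u)$,

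$$f_i(u)-h_i(u)=\phi^\top V^{-1}Ye_i+\phi^\top V^{-1}Me_i-B^{-2}\phi^\top V^{-1}\theta_i+\big(\langle\theta_i,\phi\rangle-h_i(u)\big).\tag{9}$$

The last two terms have absolute values at most $\sqrt{\tau_j}$ and $\varepsilon$. Also, $\sum_{t\in S}\phi_t\phi_t^\top\preceq V$ and Lemma 1 give

$$\tau_j|V^{-1/2}Me_i|^2\le\tau_j|S|\varepsilon^2\le2\Gamma\varepsilon^2.\tag{10}$$

We correct the first two terms of (9) greedily. Use only atoms $A$ whose pair has level $j$, so that $\langle A,V^{-1}A\rangle\le1$. Given a target $Z$ and a step $\gamma>0$, start at $W=0$. While some such atom has $\langle A,V^{-1}(Z-\gamma W)\rangle>\gamma$, add it to $W$. Each addition raises

$$\Psi(W)=\langle W,V^{-1}Z\rangle-\frac\gamma2\langle W,V^{-1}W\rangle$$

by more than $\gamma/2$. Thus $\Psi>r\gamma/2$ after $r\ge1$ additions.

*Noise.* Take $Z=Y$ and $\gamma=\beta$. Lemma 2 gives $\Psi\le\beta(r+\Gamma)/4$, so $r\le\Gamma$. At termination, $|\phi^\top V^{-1}(Y-\beta W)e_i|\le\beta\sqrt{\tau_j}$ for all $i$ and all dictionary pairs of level $j$. Each atom contributes one correction, with coefficient $\pm\beta\sqrt{\tau_j}$.

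*Misspecification.* If $\sigma\ge\varepsilon\sqrt{2\Gamma}$, then (10) already bounds the second term of (9) by $\sigma$. Otherwise take $Z=\sqrt{\tau_j}M$ and $\gamma=\sigma$. By (10),

$$\Psi\le\frac{\langle Z,V^{-1}Z\rangle}{2\sigma}\le\frac{m\Gamma\varepsilon^2}{\sigma},$$

so $r\le2\Gamma\chi$. At termination, $|\phi^\top V^{-1}(M-\sigma\tau_j^{-1/2}W)e_i|\le\sigma$ on the same pairs. Each atom contributes one correction, with coefficient $\pm\sigma$.

Subtract these corrections from $f$ at every level, and clip to obtain $g^\circ$. At most $R$ corrections are used, and different levels do not interact. Clipping cannot increase an error, and at level $0$ we have $g^\circ=0$ and $b\ge1$. So every context of block 2 is good for $g^\circ$.

Finally, condition on block 1. A fixed description of a candidate mentions at most $R\le L/10\le N/10$ contexts of block 2. The remaining contexts are i.i.d. and independent of that candidate. The probability that they are all good, while the candidate's bad set has mass above $L/N$, is at most $e^{-0.9L}$. A union bound over descriptions gives $e^{2R\iota-0.9L}\le e^{-\iota}$. ∎

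From now on, $\mathrm{bad}(x)$ is the indicator that $x$ is bad for $g^\circ$. Coordinatewise,

$$(g^\circ)^-(x,a)\le h(x,a)+2\,\mathrm{bad}(x).\tag{11}$$

### A.5 Surviving Models Are Accurate on Optimal Decisions

Define

$$\mathrm{err}_g(x)=\sup_\lambda\sum_a\pi^*(a|x,\lambda)\,\|g^-(x,a)-h(x,a)\|_\infty .$$

**Lemma 4.** *Except with probability $4e^{-\iota}$, we have $g^\circ\in\widehat{\mathcal G}$, and $\mathbb E_x\mathrm{err}_g(x)=O(\mathcal E)$ for all $g\in\widehat{\mathcal G}$.*

*Proof.* Condition on blocks 1 and 2. All sums are over block 3. By (3), $\sum\mathrm{bad}(x_t)\le3L$. For a pair of candidates, write $Q=\sum|w_t|^2$, and note that $|w_t|\le2$. By (3)–(6), all pairs satisfy

$$-\sum\langle w_t,\xi_t\rangle\le\frac Q2+L,\qquad\sum\langle w_t,\xi_t\rangle\le\frac Q4+2L,\qquad\nu[|w_{g,g'}|^2]\le\frac\kappa N(2Q+8L).$$

Since $w_t$ has at most one nonzero coordinate,

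$$|\langle w_t,g^\circ(u_t)-h(u_t)\rangle|\le b(u_t)|w_t|+4\,\mathrm{bad}(x_t).\tag{12}$$

It follows that $T(g^\circ,g')\le12L+L$ for every $g'$, so $g^\circ$ survives.

Now let $g$ survive, and consider the pair $(g,g^\circ)$. By construction,

$$\langle w_t,g(u_t)-g^\circ(u_t)\rangle=|w_t|^2+2b(u_t)|w_t| .$$

Combining this with (12) gives

$$13L\ge T(g,g^\circ)\ge Q-12L-\Big(\frac Q4+2L\Big)-\frac Q2 .$$

Hence $Q\le108L$ and $\nu[|w_{g,g^\circ}|^2]\le224\kappa L/N$.

On good contexts, $\|g^--h\|_\infty\le b+\|g-g^\circ\|_\infty+b\le|w_{g,g^\circ}|+4b$. On bad contexts this distance is at most $2$. Apply Jensen's inequality to $\pi^*(\cdot|x,\lambda)$, bound $\pi^*$ by $\nu$, and apply Jensen's inequality to $\rho$. This gives

$$\mathbb E_x\mathrm{err}_g\le\frac{2L}N+4(\varepsilon+\sigma)+4(\beta+1)\sqrt{\nu[\tau]}+\sqrt{\nu[|w_{g,g^\circ}|^2]} .$$

By Lemma 1 and $L\le N$, this is $O(\mathcal E)$. ∎

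**Lemma 5.** *Except with probability $2e^{-\iota}$, we have $\mathbb E_x\|\hat z(x)-z^*(x)\|_\infty=O(\mathcal E)$.*

*Proof.* By Hoeffding's inequality and (6), $|\widehat{\mathrm{exc}}-\mathrm{exc}|\le\sqrt{2L/N}$ for all pairs. The decision $\pi^*(\cdot|x,e_i)$ attains $z_i^*(x)$, so $z_i^g\ge z_i^*-\mathrm{err}_g$ for every $g$ and $i$. By (11), $z_i^{g^\circ}\le z_i^*+2\,\mathrm{bad}$. Thus $\mathrm{exc}(g^\circ,g')=O(\mathcal E)$ for all $g'\in\widehat{\mathcal G}$.

Since $g^\circ\in\widehat{\mathcal G}$, the choice of $\hat g$ gives $\mathrm{exc}(\hat g,g^\circ)=O(\mathcal E)$. To finish, take expectations in

$$\|\hat z-z^*\|_\infty\le\mathrm{err}_{\hat g}+\max_i(\hat z_i-z_i^{g^\circ})_++2\,\mathrm{bad}.\qquad∎$$

### A.6 Completing the Proof

Condition on blocks 1–3. For gains in $[-2,2]$, exponential weights with rate $\alpha$ has regret at most $\alpha^{-1}\log|\widehat{\mathcal G}|+2\alpha N$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2, rescaled). With $\alpha=\sqrt{L/N}$,

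$$\sum_{t\in\text{block }4}\big(c_t(g^\circ,x_t)-\mathbb E_{g\sim q_t}c_t(g,x_t)\big)\le3\sqrt{LN}.$$

The summands lie in $[-4,4]$, and $q_t$ and $\pi_t$ are fixed before $x_t$ is drawn. By the Azuma–Hoeffding inequality, except with probability $e^{-\iota}$,

$$\frac1N\sum_t\mathbb E_x\big[c_t(g^\circ,x)-\mathbb E_{g\sim q_t}c_t(g,x)\big]=O\big(\sqrt{L/N}\big).\tag{13}$$

Fix $(x,\lambda)$ and suppress it from the notation. By (11),

$$l(\pi_t)\le l_{g^\circ}(\pi_t)+\|\lambda\|_\infty\big(\|\hat z-z^*\|_\infty+2\,\mathrm{bad}\big).$$

By the definition of $\pi_t$,

$$\mathbb E_{g\sim q_t}l_g(\pi_t)\le\mathbb E_{g\sim q_t}l_g(\pi^*)\le l(\pi^*)+\|\lambda\|_\infty\big(\|\hat z-z^*\|_\infty+\mathbb E_{g\sim q_t}\mathrm{err}_g\big).$$

Average both inequalities over $x$, $\lambda$ and $t$, and join them with (13). Lemmas 3–5 then give $\mathrm{SubOpt}(\hat\pi)=O(\omega\mathcal E)$, which proves (1).

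For the stated choice of $\sigma$, either $\chi=0$ or $\iota\sqrt{\kappa\Gamma\chi/n}=\sigma$. This proves (2). ∎

## Appendix B: Proofs for Section 5

### B.1 Proof of Theorem 2

*Upper bound.* Take $\delta=1/n$ in (2). With $B=\sqrt d$ we have $\Gamma\le d\log(1+NK)\le d\iota$. The failure event contributes at most $2\omega/n$, and $\mathrm{SubOpt}\le2\omega$ always. Thus $\mathfrak M=O(m\omega\iota^3\Phi)=O(\Phi\log^4(mnK))$.

*A template for the lower bound.* Let $\rho$ be uniform on a finite set $\mathcal X$, and let $\Delta\in[0,1]$. Each context has a designated objective $i(x)$, a vector $\phi_x$, and a uniform random sign $s_x$. The signs are independent of each other and of the vectors.

Two arms, labeled $\pm$, have features $\pm\phi_x$ and means $\pm\Delta s_xe_{i(x)}$. All other arms have zero features and zero means. The logger plays each of the arms $\pm$ with probability $1/\kappa$, and otherwise plays a zero arm. The noise is $\mathcal N(0,I)$.

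The ideal point is $\Delta e_{i(x)}$, which reveals nothing about the signs. Arm $s_x$ attains it and is optimal for every $\lambda$, so Assumption 2 holds. A decision $p$ loses $\lambda_{i(x)}\Delta(1-s_xy)$, where $y=p(+)-p(-)\in[-1,1]$.

Flipping one sign changes the law of the log by KL divergence $4n\Delta^2/(\kappa|\mathcal X|)$. Suppose that

$$8n\Delta^2\le\kappa|\mathcal X|.\tag{14}$$

Pinsker's inequality then bounds the total variation distance by $1/2$. Hence every learner has $\mathbb E[s_xy]\le1/2$ for each $(x,\lambda)$, and its average normalized error is at least $\Delta/2$.

The normalized error never exceeds $2\Delta$. So if Assumption 1 holds with probability at least $7/8$, the valid instances contribute at least $\Delta/4$ to this average, and $\mathfrak M\ge\Delta/4$. We use the template three times.

*(a) The floor.* Take $\phi_x=0$, $\theta_i=0$, $i(x)=1$ and $\Delta=\varepsilon$. Choose $\mathcal X$ large enough for (14).

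*(b) The parametric term.* Take $\mathcal X=[d]$, let the $\phi_x$ be the coordinate vectors, and put $i(x)=1$. Let $\Delta=\min\{1,\sqrt{\kappa d/(8n)}\}$. The model is exact, with $\theta_1=\Delta(s_x)_{x\le d}$ and all other $\theta_i=0$.

*(c) The fourth-root term.* Put $\Lambda=\log(16m^2d)$ and

$$\Delta=\min\Big\{1,\ \varepsilon\sqrt{\frac d{2\Lambda}},\ \Big(\frac{\kappa md\varepsilon^2}{32\Lambda n}\Big)^{1/4}\Big\}.$$

If $\Delta\le\varepsilon$, case (a) already gives $\mathfrak M\ge\Delta/4$. Otherwise let $k=\lfloor\varepsilon^2d/(2\Lambda\Delta^2)\rfloor$. Then $1\le k\le d$ and $k\ge\varepsilon^2d/(4\Lambda\Delta^2)$. Assign $k$ contexts to each objective, so that $|\mathcal X|=mk$ and (14) holds.

Draw the $\phi_x$ independently and uniformly from $\{\pm d^{-1/2}\}^d$, and set

$$\theta_i=\Delta\sum_{x:\,i(x)=i}s_x\phi_x .$$

For each $i$ and $x$,

$$\langle\theta_i,\phi_x\rangle-h_i(x,+)=\Delta\sum_{x'\ne x:\ i(x')=i}s_{x'}\langle\phi_{x'},\phi_x\rangle .$$

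Given $\phi_x$ and the signs, this is a sum of at most $kd$ independent symmetric terms $\pm\Delta/d$. By Hoeffding's inequality, its absolute value exceeds $\varepsilon$ with probability at most $2e^{-\varepsilon^2d/(2k\Delta^2)}\le2e^{-\Lambda}$. There are at most $m^2d$ pairs $(i,x)$, so all errors are at most $\varepsilon$ with probability at least $7/8$. On that event,

$$|\theta_i|^2=\Delta\sum_{x:\,i(x)=i}s_x\langle\theta_i,\phi_x\rangle\le k\Delta(\Delta+\varepsilon)\le2k\Delta^2\le d,$$

so Assumption 1 holds.

The largest of the three values of $\Delta$ is at least an absolute constant times $\Phi/\sqrt\Lambda$. ∎

### B.2 Proof of Proposition 1

Let $q$ be the largest power of two not exceeding $\min\{m,d,\varepsilon^{-2}\}$. Put $\Delta=\varepsilon\sqrt q/4\le1/4$ and $\eta=\Delta/(4m)$. Work in $\mathbb R^q\subseteq\mathbb R^d$, with coordinate vectors $e_1,\dots,e_q$ and all-ones vector $\mathbf 1$. Set $e_i=0$ for $i>q$.

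There are $2q$ equally likely contexts. Half are labeled by $e_1,\dots,e_q$. The other half are labeled by an orthonormal Hadamard basis, whose entries are $\pm q^{-1/2}$. A context labeled $v$ has two arms, with features $\pm v$. Logging is uniform and rewards are noiseless.

Let $\theta_i=\Delta e_i-\eta\mathbf 1$. Set $h_i=\langle\theta_i,\phi\rangle$ on the coordinate contexts and $h_i=\langle\theta_i-4\Delta e_i,\phi\rangle$ on the Hadamard contexts. Both parameter vectors have norm at most $1$, and the misspecification is at most $4\Delta/\sqrt q=\varepsilon$.

The two families of contexts have the same second-moment matrix $I_q/q$. By the strong law of large numbers, the ridge estimate converges to the average of the two parameter vectors:

$$\hat\theta_i\to-\Delta e_i-\eta\mathbf 1 .$$

For all large $n$, at every coordinate context $e_j$, arm $-e_j$ therefore has a strictly larger prediction than arm $e_j$ in every objective. The two arms have equal bonuses. So the rule selects $-e_j$ whenever all $\lambda_i>0$.

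Arm $-e_j$ loses at least $2\lambda_j(\Delta-\eta)$, while arm $e_j$ loses at most $2\eta$. The expected gap is at least $2(\Delta-\eta)/m-2\eta\ge\Delta/m$. Coordinate contexts have total probability $1/2$, and gaps elsewhere are nonnegative. Hence

$$m\cdot\mathrm{SubOpt}\ge\frac\Delta2=\frac{\varepsilon\sqrt q}8\ge\frac1{12}\min\big\{1,\varepsilon\sqrt{\min(m,d)}\big\}.\qquad∎$$
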